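\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mC}{\mathrm{C}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\mJ}{\mathrm{J}}
\newcommand{\mK}{\mathrm{K}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\mS}{\mathrm{S}}

\title{A Nonlinear Generalization of Costa's EPI,\\ and an Extension to Indefinite Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

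\begin{document}
\maketitle

\begin{abstract}
We prove a version of Costa's entropy power inequality (EPI) in which the matrix parameter is replaced by any finite, jointly $1$-Lipschitz family of maps from $\R^n$ to $\R^n$. For signals with finite second moments, entropy power in Gaussian noise is superadditive over such a family, with a Jacobian remainder that cannot be improved. The proof rests on a sharp Costa-type inequality for two Gaussian channels whose signal-to-noise matrices have a nonsingular, indefinite difference. Under the same moment assumption, we deduce an EPI for optimal transport couplings whose small-noise and large-noise limits are the entropic Brunn--Minkowski and Blaschke--Santal\'o inequalities. We also obtain a form of Courtade's EPI for two dependent signals in Gaussian noise, and the exact quadratic Wasserstein modulus of continuity of Gaussian-smoothed entropy.
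\end{abstract}

\vspace{-3ex}

\begin{center}
\rule{0.5\textwidth}{.4pt}
\end{center}

All random vectors in this note have finite second moments. The entropy power of a random vector $X$ in $\R^n$ is $\N(X)=\frac{1}{2\pi e}e^{\frac2n h(X)}$, with $\N(X)=0$ if $X$ has no density.\footnote{Logarithms are natural. The dimension in the exponent is always that of the argument, so $\N(X,V)$ is computed in $\R^{2n}$ when $X,V\in\R^n$. We write $\Var(X)=\Tr\,\Cov(X)$ and use $\|\cdot\|$ for the Euclidean norm.} We reserve $Z$ for a standard Gaussian vector of the appropriate dimension, independent of everything else. In these terms, the vector form of Costa's EPI states that
\begin{align}
\N(X+Z)\ \geq\ \N(\mL X+Z)+\det(\mI-\mL^T\mL)^{1/n}\,\N(X) \label{eq:linear}
\end{align}
for every $n\times n$ matrix with $\mL^T\mL\preceq \mI$. Costa \cite{costa} treated scalar $\mL$. Liu, Liu, Poor and Shamai \cite{llps} stated a matrix version for arbitrary noise covariance. Courtade, Han and Wu \cite{chw} showed that this version can fail, and that it holds when the matrix parameter commutes with the noise covariance. The commuting case is equivalent to \eqref{eq:linear}, which also follows from a concavity theorem of Payar\'o and Palomar \cite{pp1}.

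The closest nonlinear result that we know is due to Aishwarya and Li \cite[Theorem 1.10]{al}. Answering a question from \cite{aalmz}, they proved that
\begin{align}
\N(X+Z)\ \geq\ \N(T(X)+Z)+\big(1-\mathrm{Lip}(T)^2\big)\N(X) \label{eq:AL}
\end{align}
for every $1$-Lipschitz $T:\R^n\to\R^n$. This contains their entropic analogue of the Kneser--Poulsen conjecture. However, the remainder sees only the least contracted direction at the least contracted point, so \eqref{eq:AL} does not recover \eqref{eq:linear}.

Our aim is to establish the sharp nonlinear inequality. Let $T_1,\dots,T_k:\R^n\to\R^n$ satisfy
\begin{align}
\sum_{j=1}^k\|T_j(x)-T_j(x')\|^2\ \le\ \|x-x'\|^2\qquad\text{for all }x,x', \label{eq:lip}
\end{align}
and split the noise power into parts $s_1,\dots,s_k\geq0$ with sum $1$. We will show in Theorem \ref{thm:main} that
\begin{align}
\N(X+Z)\ \geq\ \sum_{j=1}^k \N\big(T_j(X)+\sqrt{s_j}\,Z\big)+\N(X)\exp\Big\{\frac1n\,\EE\log\det\Big(\mI-\sum_{j=1}^kDT_j(X)^TDT_j(X)\Big)\Big\}. \label{eq:main}
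\end{align}
Here $DT_j$ is the Jacobian matrix, which exists almost everywhere, and the last term is zero if $\N(X)=0$. The case $k=1$ contains both \eqref{eq:linear} and \eqref{eq:AL}. It allows the matrix parameter to vary with the signal, and its values at different points need not commute. For example, if $X$ is a nondegenerate Gaussian and $T$ applies $\tanh$ to each coordinate, then the remainder is positive in \eqref{eq:main} and zero in \eqref{eq:AL}. The case $k=2$ leads to a single inequality joining Brunn--Minkowski to Blaschke--Santal\'o (Corollary \ref{cor:ot}).

The proof has two ingredients. The first is suggested by the diagnosis in \cite{chw}, where the error in \cite{llps} is traced to a use of the AM-GM inequality on a matrix product that need not be positive semidefinite. The product that we encounter is indefinite, but its eigenvalues are real and we know how many have each sign. Applying AM-GM to the two groups separately gives a sharp bound. To state it, fix a random vector $\xi$ in $\R^d$, and for $\mS\succeq0$ put
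\begin{align*}
F(\mS)=2I(\xi;\mS^{1/2}\xi+Z),\qquad \mE(\mS)=\EE\,\Cov(\xi\,|\,\mS^{1/2}\xi+Z).
\end{align*}
Any observation $\mathrm{H}\xi+Z$ with $\mathrm{H}^T\mathrm{H}=\mS$ gives the same two quantities.

\begin{theorem}\label{thm:indef}
Let $\xi$ be a random vector in $\R^d$ with finite second moments. Let $\mS_0,\mS_1\succeq0$, and suppose that $\mB=\mS_1-\mS_0$ has $p\ge1$ positive and $q\geq1$ negative eigenvalues, where $p+q=d$. Let $\alpha,\beta\geq0$ be the unique solution of
\begin{align}
p\alpha-q\beta=\Tr(\mB\,\mE(\mS_0)),\qquad \alpha^p\beta^q=|\det\mB|\,\N(\xi)^d\,e^{-F(\mS_0)}. \label{eq:ab}
\end{align}
Then $\beta<1$ and
\begin{align}
e^{F(\mS_1)-F(\mS_0)}\ \le\ (1+\alpha)^p(1-\beta)^q. \label{eq:indef}
\end{align}
For every such pair $\mS_0,\mS_1$, equality holds for some nondegenerate Gaussian $\xi$.
\end{theorem}

\begin{proof}
Along each ray $\{\alpha,\beta\geq0:\ p\alpha-q\beta=\text{const}\}$, the product $\alpha^p\beta^q$ increases strictly from $0$ to $\infty$. Thus \eqref{eq:ab} has a unique solution. It depends continuously on the right-hand sides, and smoothly when the second is positive.

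Suppose first that $\mS_0,\mS_1\succ0$ and that $\xi$ is bounded and has a bounded density $f$. For $t\in[0,1]$, let $\mS_t=\mS_0+t\mB$, $F_t=F(\mS_t)$ and $Y_t=\mS_t\xi+\mS_t^{1/2}Z$. Writing $\mC=\Cov(\xi|Y_t)$, we have
\begin{align}
F_t'=\EE\,\Tr(\mB\mC),\qquad F_t''=-\EE\,\Tr\big((\mB\mC)^2\big). \label{eq:deriv}
\end{align}
These identities are known \cite{gsv,pp2,rpd}. We include a short derivation, valid for any symmetric $\mB$. Define
\begin{align*}
\Lambda(t,y)=\log\int e^{\,y^Tx-\frac12x^T\mS_tx}f(x)\,dx.
\end{align*}
The posterior mean is $m=\nabla\Lambda$ and the posterior covariance is $\mC=\nabla^2\Lambda$. The density of $Y_t$ is $e^{\Lambda}\phi_t$, where $\phi_t$ is the $N(0,\mS_t)$ density. Since $\partial_t\phi_t=\frac12\Tr(\mB\nabla^2\phi_t)$ and $\partial_te^\Lambda=-\frac12\Tr(\mB\nabla^2e^\Lambda)$, integration by parts gives
\begin{align*}
\frac{d}{dt}\EE\, g(t,Y_t)=\EE\,\mathcal{L}g(t,Y_t),\qquad \mathcal{L}g:=\partial_tg+m^T\mB\nabla g+\tfrac12\Tr(\mB\nabla^2g).
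\end{align*}
We use this for $g=\Lambda$ and $g=m^T\mB m$, where it is justified because all derivatives of $\Lambda$ of positive order are bounded. From $\partial_t\Lambda=-\frac12\Tr(\mB\mC)-\frac12m^T\mB m$ and its gradient in $y$, we find
\begin{align*}
\mathcal{L}\Lambda=\tfrac12m^T\mB m,\qquad \mathcal{L}m=0,\qquad \mathcal{L}(m^T\mB m)=\Tr(\mB\mC\mB\mC).
\end{align*}
Now $F_t=\EE\,\xi^T\mS_t\xi-2\EE\Lambda(t,Y_t)$. Hence $F_t'=\EE\,\xi^T\mB\xi-\EE\, m^T\mB m$, and \eqref{eq:deriv} follows.

Let $\alpha_t,\beta_t>0$ solve \eqref{eq:ab} with $\mS_t$ in place of $\mS_0$, so that
\begin{align}
p\alpha_t-q\beta_t=F_t',\qquad p\log\alpha_t+q\log\beta_t=\log|\det\mB|+d\log\N(\xi)-F_t. \label{eq:abt}
\end{align}
The posterior has a density, so $\mC\succ0$. The matrix $\mB\mC$ is similar to $\mC^{1/2}\mB\mC^{1/2}$, and therefore has $p$ positive and $q$ negative eigenvalues by Sylvester's law of inertia. Let $a$ be the average of the positive ones and $-b$ the average of the negative ones. Then
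\begin{align*}
\Tr(\mB\mC)=pa-qb,\qquad \Tr\big((\mB\mC)^2\big)\geq pa^2+qb^2,\qquad a^pb^q\geq|\det\mB|\det\mC.
\end{align*}
The Gaussian maximum entropy bound, applied to the posterior, gives $\EE\log\det\mC\geq d\log\N(\xi)-F_t$. Taking expectations and using Jensen's inequality, we obtain
\begin{align*}
p\,\EE a-q\,\EE b=p\alpha_t-q\beta_t,\qquad (\EE a)^p(\EE b)^q\geq\alpha_t^p\beta_t^q.
\end{align*}
It follows that $\EE a\geq\alpha_t$ and $\EE b\geq\beta_t$, and so
\begin{align}
F_t''\ \le\ -p\alpha_t^2-q\beta_t^2. \label{eq:ode}
\end{align}

Put $u=\alpha_t'+\alpha_t^2$ and $v=\beta_t'-\beta_t^2$. Differentiating the first equation in \eqref{eq:abt} and using \eqref{eq:ode} gives $pu-qv\leq0$. Differentiating the second gives $pu/\alpha_t+qv/\beta_t=0$. Together these force $u\le0\le v$, that is, $(1/\alpha_t)'\geq1$ and $(1/\beta_t)'\le-1$. Since $1/\beta_1>0$, we conclude that $\beta<1$ and
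\begin{align*}
F_t'=p\alpha_t-q\beta_t\ \le\ \frac{p\alpha}{1+\alpha t}-\frac{q\beta}{1-\beta t}.
\end{align*}
Integration over $[0,1]$ yields \eqref{eq:indef}.

In general, replace $\mS_i$ by $\mS_i+\mI/r$, which leaves $\mB$ unchanged. Replace $\xi$ by a vector $\xi_r$ obtained by conditioning on $\|\xi\|\le r$ and adding an independent uniform vector on $[0,1/r]^d$. We may couple these so that $\xi_r\to\xi$ in $L^2$ as $r\to\infty$. Entropy is upper semicontinuous under $L^2$ convergence. If $h(\xi)$ is finite, the entropies of the conditioned vectors converge to it, and the added vector can only increase them. Hence $\N(\xi_r)\to\N(\xi)$ in all cases.

The channel outputs have uniformly bounded, pointwise convergent densities and bounded second moments, so the values of $F$ converge \cite{gh}. The joint law of $\xi$ and the output converges in total variation, because the means of the conditionally Gaussian outputs converge in $L^2$. This implies convergence of the minimum mean-square error for bounded functions of $\xi$. As conditional expectation is an $L^2$ contraction, the matrices $\mE$ converge as well. Thus \eqref{eq:indef} holds in the limit with $\beta\le 1$, and $\beta<1$ because its left side is positive.

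Finally, let $\xi\sim N(0,\mK)$, where $\mK^{-1}=\epsilon^{-1}(\mB^2)^{1/2}-\mS_0$ and $\epsilon>0$ is small. Then $\mE(\mS_0)=\epsilon(\mB^2)^{-1/2}$ and $\N(\xi)^de^{-F(\mS_0)}=\det\mE(\mS_0)$, so $\alpha=\beta=\epsilon$. The left side of \eqref{eq:indef} equals $\det(\mI+\mB\,\mE(\mS_0))=(1+\epsilon)^p(1-\epsilon)^q$.
\end{proof}

When $p=q=n$, there is no need to solve \eqref{eq:ab}. Since $(1+\alpha)(1-\beta)=1+(\alpha-\beta)-\alpha\beta$, Theorem \ref{thm:indef} becomes
\begin{align}
e^{F(\mS_1)/n}+|\det\mB|^{1/n}\,\N(\xi)^2\ \le\ e^{F(\mS_0)/n}\Big(1+\frac1n\Tr(\mB\,\mE(\mS_0))\Big). \label{eq:balanced}
\end{align}
The exponent here is $1/n$, although $\xi$ has dimension $2n$. This lets us compare the entropy powers of any two signals in $\R^n$, however they depend on each other.

\begin{corollary}\label{cor:mmse}
Let $X,V$ be jointly distributed random vectors in $\R^n$ with finite second moments. Put $Y=X+Z$ and $\mm(V)=\frac1n\EE\|V-\EE[V|Y]\|^2$. For all $s\geq0$,
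\begin{align}
\N(V+\sqrt s\,Z)+\N(X,V)^2\ \le\ \N(Y)\Big(s\big(1-\mm(X)\big)+\mm(V)\Big). \label{eq:mmse}
\end{align}
\end{corollary}

\begin{proof}
For $s>0$, apply \eqref{eq:balanced} to $\xi=(X,V/\sqrt s)$ with $\mS_0=\mathrm{diag}(\mI,0)$ and $\mS_1=\mathrm{diag}(0,\mI)$, and multiply by $s$. The case $s=0$ follows in the limit, since $\N(V)\le\N(V+\sqrt s\,Z)$.
\end{proof}

\begin{remark}
For $n=1$, inequality \eqref{eq:mmse} is an equality for every jointly Gaussian pair. The strategy of bounding a second derivative along a path of Gaussian channels is the usual one for Costa's EPI \cite{villani,pp1}. The segment from $\mathrm{diag}(\mI,0)$ to $\mathrm{diag}(0,\mI)$ interpolates squared distances linearly. Up to isometry and a change of time, it is the classical motion in $\R^{2n}$ used by Bezdek and Connelly \cite{bc} and by Aishwarya and Li \cite{al}. What we add is the use of inertia, which supplies both the exponent and the term $\N(X,V)^2$.
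\end{remark}

The second ingredient measures how much variance is lost under a contraction. For a $1$-Lipschitz map $T:\R^n\to\R^p$, define
\begin{align*}
\mG(x)=\mI-DT(x)^TDT(x),\qquad \N_T(X)=\N(X)\exp\Big\{\frac1n\EE\log\det\mG(X)\Big\}.
\end{align*}
We have $0\preceq\mG\preceq\mI$ almost everywhere. We set $\N_T(X)=0$ if $\N(X)=0$ or if the expectation is $-\infty$. For $T=(T_1,\dots,T_k)$, this is the last term in \eqref{eq:main}.

\begin{theorem}\label{thm:var}
If $T:\R^n\to\R^p$ is $1$-Lipschitz and $X$ has finite second moments, then
\begin{align}
\Var(X)-\Var(T(X))\ \geq\ n\,\N_T(X). \label{eq:var}
\end{align}
When $\N_T(X)>0$, equality holds if and only if $T$ is affine and $X$ is Gaussian with covariance proportional to $\mG^{-1}$.
\end{theorem}

\begin{proof}
For $X\sim\mu$, the left side of \eqref{eq:var} is
\begin{align}
\Delta(\mu):=\frac12\iint\Big(\|x-x'\|^2-\|T(x)-T(x')\|^2\Big)\,d\mu(x)\,d\mu(x'). \label{eq:pairs}
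\end{align}
The integrand is nonnegative, so we may assume $\N_T(X)>0$. Put $\psi=\frac12\log\det\mG\le0$ and $H(\mu)=h(\mu)+\int\psi\,d\mu$, with $H(\mu)=-\infty$ if $\mu$ has no density. By optimizing over $\lambda$, we see that \eqref{eq:var} is equivalent to
\begin{align}
H(\mu)-\frac\lambda2\Delta(\mu)\ \le\ \frac n2\log\frac{2\pi}{\lambda}\qquad\text{for all }\lambda>0. \label{eq:lagrange}
\end{align}

We begin with a second-variation calculation. Let $\xi=(X,T(X))$, $\mC=\Cov(\xi)$ and $\mJ=\mathrm{diag}(\mI_n,-\mI_p)$. The matrix $\mM=\mC^{1/2}\mJ\mC^{1/2}$ has trace $\Delta(\mu)$ and at most $n$ positive eigenvalues. Suppose that $H(\mu)$ is finite and that, for every bounded $\ell$ with $\EE\,\ell(X)=0$, the value of $H-\frac\lambda2\Delta$ at $(1+\epsilon\ell)\mu$ has a local maximum at $\epsilon=0$. Taking the second derivative in $\epsilon$ gives
\begin{align*}
\lambda\,w^T\mJ w\ \le\ \EE\,\ell(X)^2,\qquad\text{where } w=\EE[\ell(X)\xi].
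\end{align*}
This extends by density to all mean-zero $\ell\in L^2(\mu)$. Choosing $\ell(X)=c^T(\xi-\EE\xi)$ for arbitrary $c$ shows that $\lambda\mC\mJ\mC\preceq\mC$. Therefore
\begin{align}
\mM\preceq\lambda^{-1}\mI\qquad\text{and}\qquad\Delta(\mu)\le n/\lambda. \label{eq:secondvar}
\end{align}

Next, assume that $T$ is $C^1$ with Lipschitz constant at most $\rho<1$, and fix a closed ball $\Omega$. Let $\Psi(\lambda)$ be the maximum of $H-\frac\lambda2\Delta$ over probability measures on $\Omega$. It is finite and attained at some $\mu_\lambda$, since these measures form a weakly compact set on which $H$ is upper semicontinuous and $\Delta$ is continuous. The function $\Psi$ is convex, and $-\frac12\Delta(\mu_\lambda)$ is a subgradient at $\lambda$. By \eqref{eq:secondvar}, $\Psi(\lambda)+\frac n2\log\lambda$ is nondecreasing. To prove \eqref{eq:lagrange} for measures on $\Omega$, it is thus enough to show that
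\begin{align}
\limsup_{\lambda\to\infty}\Big(\Psi(\lambda)-\frac n2\log\frac{2\pi}\lambda\Big)\le0. \label{eq:limit}
\end{align}

Fix $\eta>0$. On $\Omega$, the matrix $DT$ is uniformly continuous and $\mG\succeq(1-\rho^2)\mI$. Hence there is $\delta>0$ such that, for each $x_0\in\Omega$ and all $x,x'$ in the convex set $\Omega_0=\{x\in\Omega:\|x-x_0\|\le\delta\}$,
\begin{align*}
\psi(x)\le\psi(x_0)+\eta,\qquad \|x-x'\|^2-\|T(x)-T(x')\|^2\geq e^{-\eta}(x-x')^T\mG(x_0)(x-x').
\end{align*}
Take $x_0$ to be the mean of $\mu_\lambda$. By \eqref{eq:pairs} and \eqref{eq:secondvar}, the variance of $\mu_\lambda$ is at most $n/((1-\rho^2)\lambda)$, so $\theta:=\mu_\lambda(\Omega_0)=1-O(1/\lambda)$. Let $\nu$ be $\mu_\lambda$ conditioned on $\Omega_0$. We have
\begin{align*}
\Delta(\mu_\lambda)\geq\theta^2e^{-\eta}\,\Tr\big(\mG(x_0)\Cov(\nu)\big),\qquad H(\mu_\lambda)\le\theta\big(h(\nu)+\psi(x_0)+\eta\big)+o(1).
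\end{align*}
The first bound comes from restricting \eqref{eq:pairs} to $\Omega_0\times\Omega_0$. In the second, the error term is the binary entropy of $\theta$ plus $(1-\theta)\log\mathrm{vol}(\Omega)$. The Gaussian maximum entropy bound gives, for every $b>0$,
\begin{align*}
h(\nu)+\psi(x_0)-\frac b2\Tr\big(\mG(x_0)\Cov(\nu)\big)\le\frac n2\log\frac{2\pi}b.
\end{align*}
With $b=\lambda\theta e^{-\eta}$, and using $(1-\theta)\log\lambda\to0$, we get
\begin{align*}
\Psi(\lambda)\le\theta\Big(\eta+\frac n2\log\frac{2\pi e^\eta}{\lambda\theta}\Big)+o(1)=\frac n2\log\frac{2\pi}\lambda+\Big(1+\frac n2\Big)\eta+o(1).
\end{align*}
Since $\eta$ is arbitrary, \eqref{eq:limit} follows.

Now let $T$ be any $1$-Lipschitz map, keeping $X$ bounded. Mollifications of $\rho T$ converge uniformly, their Jacobians converge almost everywhere, and the associated log-determinants are uniformly bounded. Hence \eqref{eq:var} holds for $\rho T$. Since $\N_{\rho T}(X)\geq\N_T(X)$, letting $\rho\uparrow1$ proves it for $T$. For unbounded $X$, condition on growing balls and use dominated convergence. This applies because $\|x\|^2$, $\psi$ and the log-density of $X$ are all $\mu$-integrable.

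Suppose finally that equality holds and $\N_T(X)>0$. Then $\mu$ maximizes $H-\frac\lambda2\Delta$ for $\lambda=n/\Delta(\mu)$, so \eqref{eq:secondvar} applies. The trace of $\mM$ is $n/\lambda$, while its positive eigenvalues sum to at most $n/\lambda$. Thus $\mM\succeq0$, which says that $w^T\mJ w\geq0$ on the range of $\mC$. This range therefore meets $\{0\}\times\R^p$ only at the origin. It contains $\xi-\EE\xi$ almost surely, so $T(X)=\mL X+c$ almost surely for some $\mL$ and $c$.

The derivative of a Lipschitz map vanishes almost everywhere on its zero set, so $DT(X)=\mL$ almost surely. Equality now reads $\frac1n\Tr(\mG\,\Cov(X))=(\det\mG)^{1/n}\N(X)$ with $\mG=\mI-\mL^T\mL\succ0$. By AM-GM and the maximum entropy bound, this holds exactly when $X$ is Gaussian with covariance proportional to $\mG^{-1}$. Such an $X$ has full support, so $T$ is affine everywhere.
\end{proof}

\begin{remark}
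Theorem \ref{thm:var} extends Fathi's entropic form of the Blaschke--Santal\'o inequality \cite{fathi} (see also \cite{cfm}), as we explain after Corollary \ref{cor:ot}. Extracting a covariance bound from a second variation at an extremizer is in the spirit of Klartag's work on Mahler volumes \cite{klartag}.
\end{remark}

The two ingredients combine when Theorem \ref{thm:var} is applied to the posterior law of $X$.

\begin{theorem}\label{thm:main}
Let $X$ be a random vector in $\R^n$ with finite second moments. Let $T_1,\dots,T_k:\R^n\to\R^n$ satisfy \eqref{eq:lip}, and put $T=(T_1,\dots,T_k)$. If $s_1,\dots,s_k\geq0$ have sum $1$, then
\begin{align*}
\N(X+Z)\ \geq\ \sum_{j=1}^k\N\big(T_j(X)+\sqrt{s_j}\,Z\big)+\N_T(X).
\end{align*}
When $\N_T(X)>0$, equality holds if and only if $X$ is Gaussian, with covariance $\mK$ say, each $T_j(x)=\mL_jx+c_j$ is affine, and each $s_j\mK^{-1}+\mL_j^T\mL_j$ is a scalar multiple of $\mG=\mI-\sum_i\mL_i^T\mL_i$.
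\end{theorem}

\begin{proof}
Let $Y=X+Z$, and let $\mu_y$ be the law of $X$ given $Y=y$. Apply \eqref{eq:mmse} with $V=T_j(X)$ and $s=s_j$, and sum over $j$. In the notation of \eqref{eq:pairs}, this gives
\begin{align}
\sum_{j}\N\big(T_j(X)+\sqrt{s_j}\,Z\big)\le\N(Y)\Big(1-\mm(X)+\sum_j\mm(T_j(X))\Big)=\N(Y)\Big(1-\frac1n\EE\,\Delta(\mu_Y)\Big). \label{eq:sum}
\end{align}
If $\N_T(X)=0$, we are done because $\Delta\geq0$. Otherwise $\EE\,H(\mu_Y)=h(X)-I(X;Y)+\EE\,\psi(X)$ is finite. Since $e^{\frac2nI(X;Y)}=\N(Y)$, Theorem \ref{thm:var} and Jensen's inequality give
\begin{align}
\frac1n\EE\,\Delta(\mu_Y)\ \geq\ \frac1{2\pi e}\,\EE\, e^{\frac2nH(\mu_Y)}\ \geq\ \frac1{2\pi e}\,e^{\frac2n\EE H(\mu_Y)}=\frac{\N_T(X)}{\N(Y)}. \label{eq:posterior}
\end{align}
Substituting this in \eqref{eq:sum} proves the inequality.

Suppose that equality holds and $\N_T(X)>0$. Then almost every $\mu_y$ has finite $H(\mu_y)$ and attains equality in Theorem \ref{thm:var}. So $T$ is affine and $\mu_y$ is Gaussian. By Bayes' rule, the density of $X$ is the exponential of a quadratic polynomial, so $X$ is Gaussian too. For Gaussian $X$ and affine $T$, division by $(\det\mK)^{1/n}$ turns the inequality into
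\begin{align*}
\det(\mK^{-1}+\mI)^{1/n}\ \geq\ \sum_j\det\big(s_j\mK^{-1}+\mL_j^T\mL_j\big)^{1/n}+(\det\mG)^{1/n}.
\end{align*}
The matrices on the right sum to the one on the left, and $\mG\succ0$. The stated condition is therefore the equality case of Minkowski's determinant inequality.
\end{proof}

\begin{remark}\label{rem:sharp}
When all $s_j>0$, neither the hypothesis nor the Jacobian weight can be improved. For the hypothesis, let $X$ equal $x'$ with probability $\epsilon$ and $x$ otherwise. For any $s>0$,
\begin{align*}
\N(X+\sqrt s\,Z)=s+\frac\epsilon n\|x-x'\|^2+O(\epsilon^2),
\end{align*}
and the same expansion applies to $T_j(X)$. Hence \eqref{eq:lip} is necessary, even for the inequality without its remainder.

For the weight, assume \eqref{eq:lip}, and let $w>0$ have a locally integrable logarithm. Suppose that \eqref{eq:main} holds with $w$ in place of $\det\mG$ for all bounded, compactly supported densities. Let $x$ be a Lebesgue point of $\log w$ at which $T$ is differentiable, and take $X=x+\epsilon U$, where $U$ has such a density. By \eqref{eq:deriv}, we have $\N(\epsilon W+\sqrt s\,Z)=s+\frac{\epsilon^2}n\Var(W)+O(\epsilon^4)$, uniformly over $W$ with a fixed bound. Comparing terms of order $\epsilon^2$ gives
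\begin{align*}
\frac1n\Tr\big(\mG(x)\Cov(U)\big)\geq w(x)^{1/n}\N(U).
\end{align*}
Let $U$ run through truncations of $N(0,(\mG(x)+\delta\mI)^{-1})$, and then let $\delta\downarrow0$. We obtain $w\le\det\mG$ almost everywhere.
\end{remark}

\begin{remark}
This also shows that the commutation hypothesis of \cite{chw} is necessary in the nondegenerate case. Consider the inequality of \cite{llps} with noise covariance $\Sigma\succ0$ and parameter $0\prec\mA\prec\mI$. A linear change of variables turns it into \eqref{eq:linear} for $\mL=\Sigma^{-1/2}\mA^{1/2}\Sigma^{1/2}$, but with $\det(\mI-\mL^2)=\det(\mI-\mA)>0$ in place of $\det(\mI-\mL^T\mL)$. If it holds for all $X$ with a density, it holds for two-point laws by approximation. Remark \ref{rem:sharp} then gives $\mG=\mI-\mL^T\mL\succ0$ and $\det(\mI-\mL^2)\le\det\mG$. On the other hand,
\begin{align*}
\det(\mI-\mL^2)=\det\big((\mI+\mL)^T(\mI-\mL)\big)=\det(\mG+\mL^T-\mL).
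\end{align*}
Adding a nonzero skew-symmetric matrix to a positive definite one strictly increases its determinant. So $\mL=\mL^T$, which means that $\mA$ and $\Sigma$ commute.
\end{remark}

We turn to three consequences. The first concerns sums under the quadratic optimal transport coupling.

\begin{corollary}\label{cor:ot}
Let $U,V$ be random vectors in $\R^n$ with finite second moments, coupled so as to minimize $\EE\|U-V\|^2$. For all $s,t\geq0$,
\begin{align}
\N\big(U+V+\sqrt{s+t}\,Z\big)\ \geq\ \N(U+\sqrt s\,Z)+\N(V+\sqrt t\,Z)+2\sqrt{\N(U)\N(V)}. \label{eq:ot}
\end{align}
\end{corollary}

\begin{proof}
By scaling we may assume $s+t=1$; the case $s=t=0$ follows by upper semicontinuity of entropy. Optimality implies that $V\in\partial\varphi(U)$ almost surely for a closed proper convex function $\varphi$ \cite[Theorem 2.12]{villaniOT}. Thus, with $X=U+V$, we have $U=T_1(X)$ and $V=T_2(X)$, where $T_1=(\mathrm{id}+\partial\varphi)^{-1}$ is the proximal map and $T_2=\mathrm{id}-T_1$. The map $T_1$ is defined on all of $\R^n$ and is a gradient \cite{moreau}. Monotonicity of $\partial\varphi$ gives \eqref{eq:lip}. Almost everywhere, $DT_1$ and $DT_2=\mI-DT_1$ are symmetric and positive semidefinite, and $\mG=2\,DT_1\,DT_2$.

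By Theorem \ref{thm:main}, it remains to show that $\N_T(X)\geq2\sqrt{\N(U)\N(V)}$. We may assume that $U$ and $V$ have densities and finite entropies. Lipschitz maps of $\R^n$ send null sets to null sets, so $X$ has a density. The area formula shows that $f_X(X)\le f_U(U)\det DT_1(X)$ almost surely, where $f_X,f_U$ are the densities. Hence $h(U)\le h(X)+\EE\log\det DT_1(X)$, and likewise for $V$ and $T_2$. Adding these two bounds completes the proof.
\end{proof}

At $s=t=0$, inequality \eqref{eq:ot} reads $\N(U+V)^{1/2}\geq\N(U)^{1/2}+\N(V)^{1/2}$. This is the dimensional form of displacement concavity of entropy \cite{mccann,eks}, which gives the Brunn--Minkowski inequality when $U$ and $V$ are uniform on sets. At the other extreme, $\N(W+\sqrt s\,Z)-s\to\frac1n\Var(W)$ as $s\to\infty$ \cite{gsv}. Letting $s,t\to\infty$ in \eqref{eq:ot} therefore gives
\begin{align*}
\EE\big[(U-\EE U)^T(V-\EE V)\big]\ \geq\ n\sqrt{\N(U)\N(V)}.
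\end{align*}
This is the scale-optimized form of Fathi's symmetrized Talagrand inequality, which is equivalent to the functional Blaschke--Santal\'o inequality \cite{fathi}. Both limits are known, and neither was used above.

Next, Courtade \cite[Theorem 4]{courtade} proved by a doubling argument that
\begin{align}
\N(X_1+X_2+Z)+\N(X_1)\N(X_2)\ \le\ \N(X_1+Z)\,\N(X_2+Z) \label{eq:courtade}
\end{align}
for independent $X_1,X_2$. This is the inequality on which the positive result of \cite{chw} rests. Theorem \ref{thm:indef} identifies it as Costa's EPI in an indefinite direction, and extends it to dependent signals.

\begin{corollary}
Let $X_1,X_2$ be jointly distributed in $\R^n$ with finite second moments, and let $Y=(X_1,X_2)+Z$ in $\R^{2n}$. With $\gamma=\frac1n\EE\,\Tr\,\Cov(X_1,X_2|Y)$ the normalized conditional cross-covariance,
\begin{align*}
\N(X_1\pm X_2+Z)+\N(X_1,X_2)^2\ \le\ (1\pm2\gamma)\,\N(Y)^2.
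\end{align*}
In particular, $\N(X_1+X_2+Z)+\N(X_1-X_2+Z)\le2\,\N(Y)^2-2\,\N(X_1,X_2)^2$. For independent signals, $\gamma=0$ and we recover \eqref{eq:courtade}.
\end{corollary}

\begin{proof}
Apply \eqref{eq:balanced} to $\xi=(X_1,X_2)$ with $\mS_0=\mI_{2n}$ and $\mS_1=\left(\begin{smallmatrix}\mI&\pm\mI\\ \pm\mI&\mI\end{smallmatrix}\right)$. Their difference has eigenvalues $1$ and $-1$, each with multiplicity $n$.
\end{proof}

Lastly, Polyanskiy and Wu \cite{pw} showed that, under moment bounds, Gaussian-smoothed entropy is Lipschitz in the quadratic Wasserstein distance $W_2$. They used this to settle Costa's corner point problem for the Gaussian interference channel. Corollary \ref{cor:mmse} yields the exact modulus of continuity in terms of the distance between the inputs.

\begin{corollary}
For random vectors $X,V$ in $\R^n$ with finite second moments,
\begin{align*}
\big|h(V+Z)-h(X+Z)\big|\ \le\ n\,\mathrm{arsinh}\Big(\frac{W_2(X,V)}{2\sqrt n}\Big).
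\end{align*}
Equality is attained for every $n$ and every value of the distance.
\end{corollary}

\begin{proof}
Couple $X$ and $V$ optimally, and let $W=V-X$. Use the inner product $\langle U,U'\rangle=\frac1n\EE\,U^TU'$, with norm $|\cdot|$, so that $\delta:=|W|=W_2(X,V)/\sqrt n$. Write $\hat U=\EE[U|X+Z]$ and $\tilde U=U-\hat U$. Then $\tilde X=-\tilde Z$. Also, $\langle Z,W\rangle=0$ gives $c:=\langle\hat Z,\hat W\rangle=-\langle\tilde Z,\tilde W\rangle$. Inequality \eqref{eq:mmse} with $s=1$ yields
\begin{align*}
\frac{\N(V+Z)}{\N(X+Z)}\le1-|\tilde X|^2+|\tilde X+\tilde W|^2=1+2c+|\tilde W|^2.
\end{align*}
Applying Cauchy--Schwarz to both expressions for $c$, we find
\begin{align*}
c^2\delta^2=c^2|\hat W|^2+c^2|\tilde W|^2\le\big(|\tilde Z|^2+|\hat Z|^2\big)|\tilde W|^2|\hat W|^2=|\tilde W|^2|\hat W|^2.
\end{align*}
Put $|\tilde W|=\delta\sin\theta$ and $|\hat W|=\delta\cos\theta$. The ratio of entropy powers is then at most
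\begin{align*}
1+\delta\sin2\theta+\frac{\delta^2}2(1-\cos2\theta)\le1+\frac{\delta^2}2+\delta\sqrt{1+\frac{\delta^2}4}=e^{2\,\mathrm{arsinh}(\delta/2)}.
\end{align*}
Exchanging $X$ and $V$ gives the other half of the bound. For equality, take $X\sim N(0,e^{-2u}\mI)$ and $V\sim N(0,e^{2u}\mI)$ with $u\geq0$. Then $\delta=2\sinh u$, and the entropy difference is $nu$.
\end{proof}

We end with a comment on dimensions. For a single map, the target need not be $\R^n$: every $1$-Lipschitz $T:\R^n\to\R^p$ satisfies
\begin{align*}
e^{\frac2nI(X;X+Z)}\ \geq\ e^{\frac2nI(X;T(X)+Z)}+\N_T(X).
\end{align*}
To see this, apply Theorem \ref{thm:indef} to $\xi=(X,T(X))$ with $\mS_0=\mathrm{diag}(\mI_n,0)$ and $\mS_1=\mathrm{diag}(0,\mI_p)$. Since $\xi$ has no density, we have $\alpha=0$ and $\beta=\frac1n\EE\,\Delta(\mu_Y)$, and \eqref{eq:posterior} finishes the argument. For $k\geq2$, the quantity $\mm(T_j(X))-s_j\mm(X)$ can be positive, and our proof uses the fact that each target has dimension $n$. We do not know whether the corresponding mutual information inequality holds for several maps into spaces of higher dimension.

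\begin{thebibliography}{99}
\small

\bibitem{costa} M.~H.~M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, pp.~751--760, 1985.

\bibitem{llps} R.~Liu, T.~Liu, H.~V. Poor and S.~Shamai, ``A vector generalization of Costa's entropy-power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, pp.~1865--1879, 2010.

\bibitem{chw} T.~A. Courtade, G.~Han and Y.~Wu, ``A counterexample to the vector generalization of Costa's EPI, and partial resolution,'' arXiv:1704.06164, 2017.

\bibitem{pp1} M.~Payar\'o and D.~P. Palomar, ``A multivariate generalization of Costa's entropy power inequality,'' arXiv:0804.4517, 2008.

\bibitem{al} G.~Aishwarya and D.~Li, ``The Kneser--Poulsen phenomena for entropy,'' arXiv:2409.03664, 2024.

\bibitem{aalmz} G.~Aishwarya, I.~Alam, D.~Li, S.~Myroshnychenko and O.~Zatarain-Vera, ``Entropic exercises around the Kneser--Poulsen conjecture,'' \emph{Mathematika}, vol.~69, no.~3, pp.~841--866, 2023.

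\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{pp2} M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' arXiv:0903.1945, 2009.

\bibitem{rpd} G.~Reeves, H.~D. Pfister and A.~Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{gh} M.~Godavarti and A.~Hero, ``Convergence of differential entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, pp.~171--176, 2004.

\bibitem{villani} C.~Villani, ``A short proof of the `concavity of entropy power','' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1695--1696, 2000.

\bibitem{bc} K.~Bezdek and R.~Connelly, ``Pushing disks apart---the Kneser--Poulsen conjecture in the plane,'' \emph{J. Reine Angew. Math.}, vol.~553, pp.~221--236, 2002.

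\bibitem{fathi} M.~Fathi, ``A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure,'' arXiv:1806.06389, 2018.

\bibitem{cfm} T.~A. Courtade, M.~Fathi and D.~Mikulincer, ``Stochastic proof of the sharp symmetrized Talagrand inequality,'' arXiv:2407.09465, 2024.

\bibitem{klartag} B.~Klartag, ``Isotropic constants and Mahler volumes,'' \emph{Adv. Math.}, vol.~330, pp.~74--108, 2018.

\bibitem{villaniOT} C.~Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, pp.~273--299, 1965.

\bibitem{mccann} R.~J. McCann, ``A convexity principle for interacting gases,'' \emph{Adv. Math.}, vol.~128, pp.~153--179, 1997.

\bibitem{eks} M.~Erbar, K.~Kuwada and K.-T. Sturm, ``On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces,'' \emph{Invent. Math.}, vol.~201, pp.~993--1071, 2015.

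\bibitem{courtade} T.~A. Courtade, ``Strengthening the entropy power inequality,'' arXiv:1602.03033, 2016.

\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' arXiv:1504.04419, 2015.

\end{thebibliography}

\end{document}
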